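# Pricing Experimental Design without Stationarity: Causal Effect, Expected Revenue and Tail Risk under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand rarely holds still during a pricing experiment. We study $T$-period experiments in which the demand curve may change arbitrarily within a known compact class, with sub-Gaussian noise on the scale of demand.

For any such class, we determine up to universal constants the minimax error for a time-averaged linear price effect. This holds at every expected-regret budget above a constant multiple of the sum of $\sqrt T$ and the minimax regret. For convex classes, the error is of the same order as in a stationary market. Against a finite benchmark that includes all grid price paths with two changes, we also determine the best regret tail at losses above the budget and the noise level. One design attains both limits. Its tail and budget are optimal up to logarithms of $T$ and of the benchmark's size.

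Stationarity does matter for tail risk. For convex classes and budgets that remain feasible under drift, drift shrinks the best exponent of $\mathbb P(\text{regret}>y)$ by at most a factor $T/y$, up to the same logarithms, and this factor is attained. The extremal class has regret $\widetilde O(T^{2/3})$ when stationary and $\Omega(T^{5/6})$ under drift, even against the best fixed price.

## 1. Introduction

A seller who experiments with prices wants an accurate estimate of the price effect, a small expected revenue loss, and a small chance of a very large loss. Simchi-Levi and Wang (2023a) related these objectives for a linear demand model with fixed coefficients. They found that the squared error is inversely proportional to the expected regret, and that the tail exponent is proportional to it. They left other forms of the price response open.

Fixed coefficients are also a strong assumption. During a launch, attention fades, competitors react and the customer mix changes. Randomization is valued because it protects against such changes. An efficient experiment, however, must explore at prices that are currently cheap, and past data need not reveal which prices those are.

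This leads to our question: *what can a pricing experiment achieve when demand drifts arbitrarily, and how much of the stationary trade-off survives?*

### 1.1. Main results and contribution

The seller knows only a compact class $\mathcal F$ containing each period's demand curve. Contexts and curves may be chosen adversarially, and $B\ge\sqrt T$ is a budget for expected regret.

**Between causal inference and expected revenue.** We compare the seller with a planner who knows a curve in the convex hull of $\mathcal F$ and chooses one price distribution of cost at most $B$. The planner's worst-case ambiguity about the effect is a number $\mathcal E(B)$. Once $B$ exceeds a constant multiple of the sum of $\sqrt T$ and the minimax regret, the minimax error under drift is $\Theta(\mathcal E(B))$ (Theorems 1 and 2). There is no logarithm and no entropy term. For convex classes, drift therefore costs inference only a constant factor.

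**Between expected revenue and tail risk.** A second static quantity, $\Phi_B(L)$, gives the smallest loss that can be ruled out with confidence $1-e^{-L}$ (Theorems 3 and 4). The upper bound holds for any finite benchmark. The lower bound needs a benchmark that can change price twice, and applies to losses above $\sqrt{TL}$. Above $B+\sqrt{TL}$, the bounds match up to logarithms of $T$ and of the benchmark's size.

**Between causal inference and tail risk.** Under the same conditions, one design attains both limits, with the budget inflated by those logarithms (Corollary 2). Neither limit determines the other (Proposition 1).

**Between stationary and drifting markets.** For convex classes, at budgets that remain feasible, drift shrinks the tail exponent at loss $y$ by at most $T/y$, up to logarithms. It costs only logarithms if the class contains a curve with flat revenue, such as zero demand (Theorem 5). The factor $T/y$ is attained (Theorem 6). In particular, stochastic and adversarial minimax regret can differ polynomially in a convex class.

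### 1.2. Literature review

**Regret and inference.** Simchi-Levi and Wang (2023a) build on the random price shocks of Nambiar et al. (2019), and Simchi-Levi and Wang (2023b) treat multi-armed bandits. For stationary bandits, Ma et al. (2026) prove a general lower bound for confidence intervals and match it in several specific models. Sahu and Wells (2026) study current effects in smoothly varying multi-armed bandits. Our $\mathcal E(B)$ is a budgeted version of the modulus of continuity of Donoho and Liu (1991). We show that it is attainable for every class under arbitrary drift.

**Regret tails.** Fan and Glynn (2021) showed that optimized bandit algorithms have heavy regret tails. Simchi-Levi et al. (2023) determine the trade-off between expectation and tail for stochastic multi-armed bandits.

**General decision making.** Without its budget constraint, our tail functional is essentially the offset decision-estimation coefficient of Foster et al. (2021). Foster et al. (2022) showed that this coefficient, taken on the convex hull, governs adversarial learnability. They gave high-probability upper bounds logarithmic in the number of decisions. Foster et al. (2023) introduced a constrained coefficient for stationary problems. These works do not consider a separate expected-regret budget or a causal estimand.

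**Forecasting.** Our design uses defensive forecasting (Vovk et al., 2005) and Hart's minimax argument for calibration (see Foster and Vohra, 1998). Appel and Kosoy (2025) apply a market of bettors to robust decision making, including a bettor against overestimated rewards. We borrow that structure. Hiding a change in a lightly explored window follows Garivier and Moulines (2011).

Throughout, $c$ and $C$ are positive universal constants, $T\ge4$, and $\sqrt T\le B\le T$.

## 2. Formulation

Prices lie in a compact metric space $P$. A known continuous margin $m:P\to[0,1]$ converts demand into reward; $m(p)=p$ gives revenue. The class $\mathcal F$ is a compact set, in the supremum norm, of continuous curves $P\to[-1,1]$. Its closed convex hull $\mathcal C$ is compact, and each element of $\mathcal C$ is the mean of a probability law on $\mathcal F$.

In period $t$, the *market* chooses a context $x_t$ and a curve $f_t\in\mathcal F$. It may randomize and may use all earlier contexts, prices and demands. The seller sees $x_t$, draws a price $p_t$, and observes
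$$D_t=f_t(p_t)+\varepsilon_t .$$
Given everything preceding $D_t$, the noise satisfies $\mathbb E e^{\lambda\varepsilon_t}\le e^{2\lambda^2}$ for all $\lambda$. A market is *stationary* if $(x_t,f_t)$ is a fixed pair. Worst cases range over all markets and noise laws unless stated otherwise.

Write $r_f(p)=m(p)f(p)$ and $V(f)=\max_p r_f(p)$, attained at $p_f$. A *design* is a distribution $w$ on $P$. Set
$$r_f(w)=\int r_f\,dw,\qquad \Delta_f(w)=V(f)-r_f(w),\qquad \langle g,h\rangle_w=\int gh\,dw,$$
$$\mathcal W_B(f)=\{w:\ T\Delta_f(w)\le B\}.$$
Note that $|r_g(w)-r_f(w)|\le\|g-f\|_w$.

**Causality.** A price effect is a continuous affine map $\psi:\mathcal C\to\mathbb R$, such as a slope or a contrast between two prices. We assume it is not constant. The estimand is $\bar\psi=T^{-1}\sum_t\psi(f_t)$. The *error* of an estimator $\hat\psi$ is the worst-case value of $(\mathbb E(\hat\psi-\bar\psi)^2)^{1/2}$.

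**Revenue.** The benchmark $\Pi$ is a finite set of rules mapping contexts to prices. Put
$$R_\pi=\sum_{t\le T}\big[r_{f_t}(\pi(x_t))-r_{f_t}(p_t)\big],\qquad R=\max_{\pi\in\Pi}R_\pi,\qquad H=\log(T|\Pi|).$$
The *expected regret* is the worst-case value of $\max_\pi\mathbb ER_\pi$.

**Risk.** We study the worst-case value of $\mathbb P(R>y)$. Linear thresholds $y=cT$ give the criterion of Simchi-Levi and Wang (2023a).

Lower bounds need a benchmark that is not too weak. Fix a finite grid $P_0\subset P$ on which every $f\in\mathcal C$ earns at least $V(f)-1/T$ at some price.

**Assumption 1.** $\Pi$ contains every constant price in $P_0$.

**Assumption 2.** Along some context sequence, $\Pi$ produces every path in $P_0$ with at most two price changes.

For Lipschitz revenue on an interval, with dates as contexts, both can be met with $H=O(\log T)$. Theorems 2 and 3 need neither assumption.

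## 3. Between Causal Inference and Expected Revenue

Define
$$\mathcal E(B)=\sup_{f\in\mathcal C}\ \inf_{w\in\mathcal W_B(f)}\ \sup\big\{|\psi(g)-\psi(f)|:\ g\in\mathcal C,\ T\|g-f\|_w^2\le1\big\}.$$
Moving from $f$ a fraction $1/(2\sqrt T)$ of the way toward any $g$ satisfies the constraint. Hence $\mathcal E(B)>0$.

### 3.1. A lower bound

**Theorem 1.** *Under Assumption 1, every policy with expected regret at most $B$ has error at least $\mathcal E(B)/18$. If $\mathcal F$ is convex, this remains true when regret and error are evaluated only on stationary markets.*

Fix a context sequence. For $f\in\mathcal C$, the *$f$-market* draws the $f_t$ independently from a law on $\mathcal F$ with mean $f$. It returns $D_t\in\{-2,2\}$ with mean $f_t(p_t)$, which is admissible noise by Hoeffding's lemma. The law of the seller's observations depends only on $f$. If $\mathcal F$ is convex, we take $f_t\equiv f$.

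**Lemma 1.** *Let Assumption 1 hold, and let a policy have expected regret at most $B$ in the $f$-market.*

*(i) There is $w\in\mathcal W_B(f)$ such that $\sum_t\mathbb E_f(g-f)^2(p_t)\le2T\|g-f\|_w^2$ for all $g\in\mathcal C$.*

*(ii) Replace $f$ by $g$ on a set $W$ of periods, and put $I=\sum_{t\in W}\mathbb E_f(g-f)^2(p_t)$. Any observable event with $\mathbb P_f$-probability at least $1/2$ has probability at least $\frac14e^{-2I/3}$ in the modified market.*

*Proof.* Let $\bar w$ be the time-averaged law of $p_t$. Then $T\Delta_f(\bar w)\le B+1$, so $w=\frac12\bar w+\frac12\delta_{p_f}$ gives (i).

For (ii), both outcomes have probability in $[\frac14,\frac34]$. The one-period Kullback–Leibler divergence is therefore at most $(g-f)^2(p_t)/3$, and the total is at most $I/3$. Apply data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. ∎

*Proof of Theorem 1.* Let $\eta$ be the error, and let $\Theta=\max_{\mathcal F}\psi-\min_{\mathcal F}\psi$.

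First draw each $f_t$ uniformly from a maximizer and a minimizer of $\psi$, with two-point demand. Given the data, the $f_t$ are independent, and their posterior probabilities lie in $[\frac14,\frac34]$. Thus $\eta^2\ge3\Theta^2/(16T)$.

In any $f$-market, $\bar\psi$ has mean $\psi(f)$ and standard deviation at most $\Theta/(2\sqrt T)\le1.2\eta$. So $\hat\psi$ estimates $\psi(f)$ with root mean squared error at most $2.2\eta$.

Take $w$ from Lemma 1 and $g$ with $T\|g-f\|_w^2\le1$. Let $d=|\psi(g)-\psi(f)|$ and $A=\{|\hat\psi-\psi(f)|<d/2\}$. Either $\mathbb P_f(A)<\frac12$, or $\mathbb P_g(A)\ge\frac14e^{-4/3}>\frac1{16}$. In both cases $2.2\eta\ge d/8$, which proves the bound.

For convex $\mathcal F$ and a constant context, the $f$-markets are stationary and $\bar\psi=\psi(f)$. The first step is then unnecessary. ∎

### 3.2. An optimal design

The seller cannot learn the current curve. Instead, she draws a forecast and runs the design that would be right if the forecast were true. Individual forecasts may be poor. They only have to pass finitely many tests on average.

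Let $\mathcal N\subset\mathcal C$ be a finite $1/T$-net in the supremum norm. The algorithm takes two inputs.

- A design $w_t(\hat f)$ for each period and each $\hat f\in\mathcal N$.
- Finitely many *tests*. Test $j$ has a penalty $\gamma_j>0$, a weight $q_j>0$ with $\sum_jq_j=1$, and continuous affine maps $\ell_{j,t}:\mathcal C\to\mathbb R$.

The designs and maps may depend on the past, on $x_t$ and on $\hat f$.

**Algorithm 1: Calibrated Forecast Design (CFD).** Set $\lambda=1/40$ and all $W_j=1$. In each period:

1. For each $\hat f\in\mathcal N$ and each $j$, let $g_j$ maximize $\ell_{j,t}(g)-\gamma_j\|g-\hat f\|^2_{w_t(\hat f)}$ over $\mathcal C$. Call the maximum $U_{j,t}(\hat f)$, and put $s_j=g_j-\hat f$.
2. With $S(\hat f)=\sum_jq_jW_js_j/\sum_jq_jW_j$, choose a law $\nu_t$ on $\mathcal N$ such that
$$\mathbb E_{\hat f\sim\nu_t}\langle S(\hat f),f-\hat f\rangle_{w_t(\hat f)}\le2/T\quad\text{for all }f\in\mathcal C.\tag{1}$$
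3. Draw $\hat f_t\sim\nu_t$ and then $p_t\sim w_t:=w_t(\hat f_t)$. Observe $D_t$.
4. Multiply $W_j$ by $e^{X_{j,t}}$, where $X_{j,t}=\lambda s_j(p_t)(D_t-\hat f_t(p_t))-6\lambda^2s_j(p_t)^2$.

Output $\hat\psi=T^{-1}\sum_t\psi(\hat f_t)$.

The pairing in (1) is continuous and affine in $f$. For each $f$, the nearest net point makes it at most $2/T$, since $|S|\le2$. The minimax theorem therefore supplies $\nu_t$. All choices are over compact sets and can be made measurably.

**Lemma 2.** *In every market, the variable*
$$Z_j=\gamma_j^{-1}\sum_t\big[\ell_{j,t}(f_t)-U_{j,t}(\hat f_t)\big]$$
*satisfies $\mathbb Ee^{Z_j/160}\le\sqrt{2/q_j}$.*

*Proof.* First-order optimality of $g_j$ gives $\ell_{j,t}(f_t)-\ell_{j,t}(g_j)\le2\gamma_j\langle s_j,f_t-g_j\rangle_{w_t}$. Rearranging,
$$\ell_{j,t}(f_t)-U_{j,t}\le2\gamma_jG_{j,t},\qquad G_{j,t}:=\langle s_j,f_t-\hat f_t\rangle_{w_t}-\tfrac12\|s_j\|_{w_t}^2 .$$
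Hence $Z_j\le2G_j$, where $G_j=\sum_tG_{j,t}$.

Condition on the past and on $f_t,\hat f_t,p_t$. Write $s=s_j(p_t)$ and $z=\lambda s\,(f_t-\hat f_t)(p_t)$, so that $|z|\le2\lambda|s|\le1/10$. Then
$$\mathbb Ee^{X_{j,t}}\le e^{z-4\lambda^2s^2}\le e^{z-z^2}\le1+z .$$
Average over $p_t$ and $\hat f_t$, and use (1). The expectation of $\sum_jq_jW_j$ grows by a factor of at most $1+2\lambda/T$ per period. So the final wealth satisfies $\mathbb EW_j\le2/q_j$.

In the other direction, $v=-z+8\lambda^2s^2$ satisfies $|v|\le3\lambda|s|<1$. Therefore
$$\mathbb Ee^{-X_{j,t}}\le e^v\le1+v+v^2\le1-z+17\lambda^2s^2\le1-z+\lambda s^2/2 .$$
Averaging over $p_t$ bounds this by $e^{-\lambda G_{j,t}}$, so $\mathbb E[e^{\lambda G_j}/W_j]\le1$. Cauchy–Schwarz gives $\mathbb Ee^{\lambda G_j/2}\le\sqrt{2/q_j}$. ∎

We use two kinds of test throughout.

**Effect tests.** Put $\bar e=2\mathcal E(B)$. Choose $w^\psi(\hat f)\in\mathcal W_B(\hat f)$ for which the inner supremum in $\mathcal E(B)$ is at most $\bar e$. Shrinking $g$ toward $\hat f$ shows that
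$$|\psi(g)-\psi(\hat f)|\le\bar e\,\big(1+T\|g-\hat f\|_{w^\psi}^2\big)\quad\text{for all }g\in\mathcal C .$$
Suppose $w_t(\hat f)\ge\frac12w^\psi(\hat f)$. Include the tests $\pm\psi$, each with penalty $2\bar eT$ and weight $\frac14$. Their values satisfy $U\le\pm\psi(\hat f)+\bar e$, so
$$|\hat\psi-\bar\psi|\le\bar e\,\big(1+2\max\{Z_\psi,Z_{-\psi}\}\big).\tag{2}$$
By Lemma 2, the error is at most $C\mathcal E(B)$.

**Revenue tests.** For $\ell(g)=-r_g(w_t(\hat f))$ with penalty $\gamma$, we have $U\le\ell(\hat f)+1/(4\gamma)$. Hence
$$\sum_tr_{f_t}(w_t)\ge\sum_tr_{\hat f_t}(w_t)-\frac T{4\gamma}-\gamma Z .\tag{3}$$

**Theorem 2.** *Let $R_0$ be the minimax expected regret over $\lfloor T/2\rfloor$ periods. There is a policy with error at most $C\mathcal E(B)$ and expected regret at most $2R_0+B/2+C\sqrt T$.*

*Proof.* Take a base policy for $n=\lfloor T/2\rfloor$ periods with expected regret at most $R_0+1$. Represent it by the conditional law $u_t$ of its price, given its own observed history and $x_t$.

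Run CFD with $w_t(\hat f)=\frac12u_t+\frac12w^\psi(\hat f)$, choosing the component by a fair coin. Update the base policy only when its component is chosen. After $n$ updates, let $u_t$ be any fixed design.

Use the two effect tests, a revenue test, and the test $\ell(g)=r_g(u_t)$. Give each of the last two penalty $\sqrt T$ and weight $\frac14$. The error bound is (2).

Since $w_t\ge u_t/2$, the last test has $U\le r_{\hat f}(u_t)+1/(2\sqrt T)$. Also $r_{\hat f}(w_t)\ge r_{\hat f}(u_t)-B/(2T)$. Lemma 2 and (3) now give
$$\mathbb E\sum_tr_{f_t}(p_t)\ge\mathbb E\sum_tr_{f_t}(u_t)-B/2-C\sqrt T .$$

Fix $\pi$. Because the coin is fair, $\mathbb E\sum_t[r_{f_t}(\pi(x_t))-r_{f_t}(u_t)]$ is twice the expected regret on the $N$ periods where the base component is chosen. Those periods form an admissible market for the base policy: such a market can simulate the other periods, because $u_t$ is determined by observable data.

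Padding or truncating to $n$ periods changes the regret by at most $2|N-n|$, whose mean is $O(\sqrt T)$. Combining these bounds proves the theorem. ∎

**Corollary 1.** *Under Assumption 1, if $B\ge4R_0+C\sqrt T$, the minimax error subject to expected regret at most $B$ is $\Theta(\mathcal E(B))$, with universal constants. For convex $\mathcal F$, the stationary minimax error at that budget has the same order.*

## 4. Between Expected Revenue and Tail Risk

Define
$$\Omega_B(\gamma)=T\sup_{f\in\mathcal C}\ \inf_{w\in\mathcal W_B(f)}\ \sup_{g\in\mathcal C}\big\{V(g)-V(f)-\gamma\|g-f\|_w^2\big\},$$
$$\Phi_B(L)=\inf_{\gamma>0}\big\{\Omega_B(\gamma)+T/\gamma+\gamma L\big\}.$$
The function $\Omega_B$ is nonnegative and nonincreasing. It is small when a cheap design can detect every large revenue opportunity quickly. Also, $\Phi_B(aL)\le a\Phi_B(L)$ for $a\ge1$.

### 4.1. Tail risk of CFD

**Theorem 3.** *Let $\Gamma$ be a set of $J\le T$ positive penalties. A version of CFD has error at most $C\mathcal E(B)$ and satisfies, for all $\gamma\in\Gamma$ and $L\ge1$,*
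$$\mathbb P\Big(R>B+\Omega_B(\gamma)+C\big[T/\gamma+J\gamma(L+H)\big]\Big)\le e^{-L}.\tag{4}$$
*For the dyadic grid $\Gamma=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, this gives*
$$\mathbb P\big(R>B+C\Phi_B(J(L+H))\big)\le e^{-L},\qquad \mathbb ER\le B+C\Phi_B(JH).$$

*Proof.* For each $\gamma\in\Gamma$, choose $w^\gamma(\hat f)\in\mathcal W_B(\hat f)$ such that
$$V(g)-\gamma\|g-\hat f\|^2_{w^\gamma}\le V(\hat f)+(\Omega_B(\gamma)+1)/T\quad\text{for all }g\in\mathcal C .$$
Use the design $\frac12w^\psi+\frac1{2J}\sum_\gamma w^\gamma$, which lies in $\mathcal W_B(\hat f)$.

Include the effect tests, which give the error bound. Divide the remaining weight equally among:

- a revenue test with penalty $\gamma$, for each $\gamma\in\Gamma$;
- the test $\ell(g)=r_g(\pi(x_t))$ with penalty $2J\gamma$, for each $\gamma\in\Gamma$ and $\pi\in\Pi$.

A test of the second kind has $U\le V(\hat f)+(\Omega_B(\gamma)+1)/T$. Moreover, $\sum_tV(\hat f_t)\le\sum_tr_{\hat f_t}(w_t)+B$. Together with (3), these give
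$$R\le B+\Omega_B(\gamma)+1+\frac T{4\gamma}+\gamma Z_\gamma+2J\gamma\max_\pi Z_{\pi,\gamma}+\sum_t\big[r_{f_t}(w_t)-r_{f_t}(p_t)\big].$$

By Lemma 2 and a union bound, these $Z$ variables are all at most $C(L+H)$, except with probability $e^{-L}/2$. By Azuma's inequality, the last sum is at most $C\sqrt{TL}\le C(T/\gamma+\gamma L)$, except with the same probability. This proves (4).

For the dyadic grid, round any $\gamma\in[1,T]$ upward. For $\gamma$ outside that interval, the expression defining $\Phi_B$ is at least $T$, and $R\le2T$ suffices. Integrating (4) bounds $\mathbb ER$. ∎

### 4.2. A lower bound

**Theorem 4.** *Under Assumptions 1 and 2, suppose a policy has expected regret at most $B$. Then:*

*(i) $\Phi_B(1)\le110B$.*

*(ii) If $L\ge1$, $y\ge\sqrt{TL}$ and $\mathbb P(R>y)\le e^{-3L}$ in every market, then $\Phi_B(L)\le55y$.*

*Proof.* We prove (ii) first. Use the contexts of Assumption 2. Fix $f\in\mathcal C$, and take $w$ from Lemma 1. Consider $g\in\mathcal C$ with $G:=V(g)-V(f)>10y/T$.

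Let $n=\lceil10y/G\rceil$, so that $n\le T$ and $n\le11y/G$. The horizon contains at least $T/(2n)$ disjoint windows of length $n$. One such window $W$ has
$$I:=\sum_{t\in W}\mathbb E_f(g-f)^2(p_t)\le4n\|g-f\|_w^2 .$$

Suppose $I\le L$. Then $Y=\sum_{t\in W}|g-f|(p_t)$ has $\mathbb E_fY\le\sqrt{nI}\le y$. Replace $f$ by $g$ on $W$. By Lemma 1, the event $A=\{Y\le2y\}$ has probability at least $\frac14e^{-2L/3}$ in this market.

Let $\pi$ follow the best grid price for $f$ outside $W$ and for $g$ inside it. Let $\bar R$ be its regret computed with the mean curves $f$ and $g$. Always $\bar R\ge-1$, and on $A$,
$$\bar R\ge nG-Y-1\ge8y-1\ge7y .$$

The difference $R_\pi-\bar R$ is a martingale whose increments lie in intervals of length 4. It is at most $-6y$ with probability at most $e^{-4.5y^2/T}\le e^{-4.5L}$. Therefore
$$\mathbb P(R>y)\ge\tfrac14e^{-2L/3}-e^{-4.5L}>e^{-3L},$$
a contradiction.

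Thus $I>L$, which gives $G\le\gamma\|g-f\|_w^2$ for $\gamma=44y/L$. Every other $g$ has $G\le10y/T$, so $\Omega_B(\gamma)\le10y$. Since $T/\gamma\le y$, part (ii) follows.

For (i), repeat the argument with $L=1$ and $y=2B$. If $I\le1$, then $\mathbb P(A)>1/8$. This gives $\mathbb ER_\pi=\mathbb E\bar R\ge y-1>B$, again a contradiction. ∎

### 4.3. Between causal inference and tail risk

From now on, $J=\lceil\log_2T\rceil+1$. Theorems 1, 3 and 4 combine as follows.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and take any policy with expected regret at most $B$ and error $\eta$. CFD with the dyadic grid has expected regret at most $CJHB$ and error at most $C\eta$. Whenever the given policy guarantees $\mathbb P(R>y)\le e^{-3L}$, with $L\ge1$ and $y\ge\max\{B,\sqrt{TL}\}$, CFD guarantees*
$$\mathbb P(R>Cy)\le\exp(1+H-L/J).$$

CFD does not depend on the policy being compared, or on $y$ and $L$. So, in this range and up to the stated factors, the budget is the only choice a seller has to make. At a given budget, accuracy and safety do not compete.

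## 5. Between Stationary and Drifting Markets

In this section $\mathcal F$ is convex and Assumption 1 holds. Corollary 1 shows that stationarity has no value for inference beyond a constant factor. We now determine its value for tail risk.

### 5.1. An upper bound on the value of stationarity

Say that $\mathrm S(y,L)$ holds if every $f\in\mathcal F$ has a design $w\in\mathcal W_B(f)$ such that, for all $g\in\mathcal F$,
$$T\|g-f\|_w^2\le L/2\quad\Longrightarrow\quad T(V(g)-V(f))\le4y .$$
Call a curve *flat* if its revenue is the same at all prices.

**Lemma 3.** *Let $L>0$ and $y\ge\max\{1,\sqrt{TL}\}$.*

*(i) Suppose $L\ge1$. If a policy has expected regret at most $B$ and $\mathbb P(R>y)\le e^{-3L}$ in all stationary markets, then $\mathrm S(y,L)$ holds.*

*(ii) If $\mathrm S(y,L)$ holds and $y\le T$, then $\Phi_B(Ly/T)\le9y$.*

*(iii) If $\mathrm S(y,L)$ holds and $\mathcal F$ contains a flat curve, then $\Omega_B(16Jy/L)\le4y$, and hence $\Phi_B(L/J)\le21y$.*

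*Proof.* Write $G=V(g)-V(f)$.

(i) Take $w$ from Lemma 1, and suppose $g$ violates the implication. Argue as in Theorem 4 with $W$ the whole horizon, so that $I\le L$. In the $g$-market, $R\ge TG-2y-1>y$ with probability at least $\frac14e^{-2L/3}>e^{-3L}$. This is a contradiction.

(ii) If $T\|g-f\|_w^2>L/2$, then $G\le2\le(4T/L)\|g-f\|_w^2$. Hence $\Omega_B(4T/L)\le4y$. Use $\gamma=4T/L$ in $\Phi_B$.

(iii) Let $f_0$ be flat. For $a\in\{1,\frac12,\dots,2^{1-J}\}$, let $w_a$ be the design that $\mathrm S(y,L)$ gives for $f_0+a(f-f_0)$. Shrinking toward $f_0$ multiplies revenue gaps and distances by $a$. Thus $Ta\Delta_f(w_a)\le B$, and
$$TaG>4y\quad\Longrightarrow\quad Ta^2\|g-f\|_{w_a}^2>L/2 .$$

Let $w$ give weight $a/J$ to each $w_a$ and the rest to $p_f$. Then $w\in\mathcal W_B(f)$. If $TG>4y$, choose $a$ with $4y<TaG\le8y$. This yields
$$\|g-f\|_w^2\ge\frac L{2TaJ}\ge\frac{LG}{16Jy}. \qquad ∎$$

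**Theorem 5.** *Suppose a policy has expected regret at most $B$ and $\mathbb P(R>y)\le e^{-3L}$ in all stationary markets, where $L\ge1$ and $\max\{B,\sqrt{TL}\}\le y\le T$. Under arbitrary drift, CFD with the dyadic grid satisfies*
$$\mathbb P(R>Cy)\le\exp(1+H-L'/J).$$

*(i) In general one can take $L'=Ly/T$. The expected regret is at most $CJHB$, provided Assumption 2 holds and the budget $B$ is feasible under drift.*

*(ii) If $\mathcal F$ contains a flat curve, one can take $L'=L/J$. The expected regret is then at most $CJ^2HB$, with no further assumption.*

*Proof.* The tail bounds follow from Lemma 3 and Theorem 3. The expected regret in (i) follows from Theorem 4(i).

For (ii), note that $R\ge-1$ in a stationary market. Markov's inequality gives $\mathbb P(R>42B)\le e^{-3}$. Lemma 3 then gives $\Phi_B(1/J)\le CB$, and Theorem 3 applies. ∎

### 5.2. The factor $T/y$ is attained

The next example works even against the best fixed price. A stationary market keeps the evidence for an opportunity available. A drifting market can remove that evidence at the moment the seller learns where to look.

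**Theorem 6.** *Let $T$ be large and $K=\lceil T^{2/3}\rceil$. There is a convex class on a menu of polynomially many prices, with $m\equiv1$ and $\Pi$ the constant prices, with the following properties.*

*(i) For $CK\log T\le B\le T$, some policy has expected regret at most $B$ and $\mathbb P(R>B)\le e^{-cB/K}$ in every stationary market.*

*(ii) For every policy with expected regret at most $B$ under drift, and every $1\le y\le T/4$, some sequence of curves fixed in advance gives*
$$\mathbb P(R>y)\ge\tfrac18\exp\big(-22By/(KT)\big).$$

*The minimax regret is $O(T^{2/3}\log T)$ in stationary markets and $\Omega(T^{5/6})$ under drift.*

*Proof.* Let $N\in[T,2T]$ be a power of two, and let $(h_{ij})$ be an $N\times N$ Hadamard matrix. The menu contains:

- a safe price $o$;
- signal prices $\sigma_i$ and test prices $\tau_j$, for $i,j\le N$;
- $N$ groups of $K$ candidate prices.

The curve $f^j$ equals $\frac12$ at $o$, equals $h_{ij}/4$ at $\sigma_i$, and is zero elsewhere. For a candidate $a$ in group $j'$, the curve $f^{j,a}$ agrees with $f^j$ except as follows.

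- If $j'=j$, it equals $1$ at $a$.
- If $j'\ne j$, it equals $\frac12$ at $a$ and $\frac14$ at $\tau_{j'}$.

Call $j$ the *label* of $f^j$ and $f^{j,a}$. Let $\mathcal F$ be the convex hull of all these curves.

*(i)* Write $f\in\mathcal F$ as a mixture. Let $\lambda_j$ be the weight of label $j$, and put $\mu_j=4f(\tau_j)$. Then
$$\lambda_j+\mu_j\le1,\qquad \sum_j(\lambda_j+\mu_j)\le2,\qquad \sum_af(a)\le1 .$$
A candidate $a$ in group $j$ has $f(a)\le\lambda_j+\mu_j/2$.

Put $\epsilon=T^{-1/3}$. If the best price earns more than $\frac12+\epsilon$, it is a candidate whose group has $\lambda_j>2\epsilon$ and $\lambda_j+\mu_j>\frac12$. With $n=\lfloor B/(64K)\rfloor$, proceed in four stages.

1. Play $nK$ uniformly random signal prices. Estimate each $\lambda_j$ by the average of $4h_{ij}D$, which is unbiased by orthogonality. Keep the $\lceil2/\epsilon\rceil$ groups with the largest estimates.
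2. Play each kept group's test price $n$ times. Keep the 8 groups with the largest estimates of $\lambda_j+\mu_j$.
3. Play each candidate in those groups $n$ times. Keep the best 4.
4. Play each survivor $nK$ times. Commit to the empirically best survivor if its estimate exceeds $\frac12$, and otherwise to $o$.

Since $K\epsilon^2\ge1$, the errors in estimating $\lambda_j$, $\mu_j$ and the two rounds of candidate means are at most $\epsilon/4$, $\frac1{16}$, $\frac18$ and $\epsilon$, respectively. This fails with probability at most $T^Ce^{-cn}$.

On the good event, a best price earning more than $\frac12+\epsilon$ survives. Indeed, anything ranked as high in stages 1, 2 and 3 has true score at least $\epsilon/2$, $\frac14$ and $\frac14$, respectively. The sum constraints bound the number of such entries by the number kept.

The committed price therefore loses at most $2\epsilon$ per period. Exploration takes at most $15nK$ periods, so $R\le30nK+2K\le B/2$. For $B\ge CK\log T$, the failure probability is at most $\min\{e^{-cB/K},1/(2T)\}$. This proves (i).

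*(ii)* Use two-point demand. Split time into $M\ge T/(8y)$ full phases of length $n=\lceil3y\rceil$, and a remainder. Give the phases and the remainder independent uniform labels $j_1,j_2,\dots$.

The *reference* market uses $f^{j_i}$ in phase $i$. Every price other than $o$ loses at least $\frac14$ there, so such prices are played at most $4B$ times in expectation.

Choose a full phase $i^*$ uniformly, and a candidate $a$ uniformly from group $j_{i^*}$. The *alternative* market uses $f^{j_i,a}$ in phase $i$. Compare the joint laws of the labels, $i^*$, $a$ and the observations through phase $i^*$.

- Before phase $i^*$, the two markets differ only at $a$ and $\tau_{j_{i^*}}$. Under the reference, those earlier prices are independent of $j_{i^*}$. So these two prices are played at most $T/N\le1$ times in expectation.
- During phase $i^*$, the markets differ only at $a$. Under the reference, it is played at most $4B/(MK)\le32By/(KT)$ times in expectation.

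The divergence is thus at most $\frac13(1+32By/(KT))$.

Let $A$ be the event that $a$ is played at most $n/4$ times in phase $i^*$. Under the reference, $\mathbb P(A)\ge1-43/K\ge\frac12$. As in Lemma 1, its probability under the alternative is at least $\frac18e^{-22By/(KT)}$.

Under the alternative, $a$ is optimal in every period, and every other price loses at least $\frac12$ in phase $i^*$. So the regret against $a$ is nonnegative, and on $A$ it is at least $3n/8>y$. Some realization of the labels, $i^*$ and $a$ attains the claimed probability.

Finally, take $y=\sqrt{KT}$. If $B\le y$, the same realization gives $B\ge e^{-22}y/8$. Hence the minimax regret under drift is $\Omega(T^{5/6})$. ∎

Part (ii) is not vacuous. Part (i) and Lemma 3 give $\Phi_B(cB^2/(KT))\le9B$. So CFD has expected regret $O(B)$ for all $B\ge CT^{5/6}\log T$.

### 5.3. Three demand classes

Let $P=[\frac12,1]$ and $m(p)=p$, and fix an integer $\beta\ge2$. Constants here may depend on $\beta$. Call a curve *smooth* if it and its first $\beta-1$ derivatives are bounded by 1, and the last of these is 1-Lipschitz. The effect is $\psi(f)=f'(0.6)$.

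| Class | $\mathcal E(B)$, up to constants | Tail exponent $\kappa(y)$ |
|---|---|---|
| Affine, slope at most $-\frac14$ | $B^{-1/2}$ | $B\,(y/T)$ |
| Smooth, concave revenue | $B^{-(\beta-1)/(2\beta)}$ | $B\,(y/T)$ |
| Smooth | $B^{-(\beta-1)/(2\beta)}$ | $B\,(y/T)^{1+1/\beta}$ |

**Proposition 1.** *The modulus $\mathcal E(B)$ has the order shown. Moreover:*

*(i) For $CB\le y\le cT$, every policy with expected regret at most $B$ has $\mathbb P(R>y)\ge e^{-C(1+\kappa(y))}$ in some stationary market.*

*(ii) If $\kappa(B)\ge H$ and $B\le y\le T$, a version of CFD has error $O(\mathcal E(B))$, expected regret $O(B)$, and $\mathbb P(R>Cy)\le e^{-\kappa(y)}$ under arbitrary drift. For the middle row, replace $\kappa$ by $\kappa/J$ in this part.*

*Proof.* Write $k=g-f$ and $\rho=B/T$. For (ii), we use (4) with at most two penalties, one for the threshold $y$ and one for $B$.

*Affine upper bounds.* Put mass $\rho/4$ on each endpoint and the rest on $p_f$. Then $\|k\|_\infty^2\le4\|k\|_w^2/\rho$ and $|k'|\le4\|k\|_\infty$. Hence $\mathcal E(B)\le8/\sqrt B$.

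Since $r_f(p)\le V(f)-(p-p_f)^2/4$,
$$V(g)-V(f)\le|k(p_f)|+25\|k\|_\infty^2\le\sqrt2\,\|k\|_w+100\|k\|_w^2/\rho .$$
Thus $\Omega_B(200/\rho)\le B$.

*Smooth effect upper bound.* Spread mass $\rho/2$ evenly over $\beta$ points near $0.6$, spaced $\delta=cB^{-1/(2\beta)}$ apart, and put the rest on $p_f$. If $T\|k\|_w^2\le1$, polynomial interpolation gives $|k'(0.6)|\le C(B^{-1/2}/\delta+\delta^{\beta-1})$.

*Concave tail upper bound.* Let $\epsilon=y/T$ and $[l,u]=\{p:\Delta_f(p)\le\epsilon\}$. Put mass $\rho/(4\epsilon)$ on each of $l$, $u$, their midpoint $\bar p$, and $p_f$. Put the rest on $p_f$.

With $L=B\epsilon/9$, the condition $T\|k\|_w^2\le L/2$ forces $|r_g-r_f|<\epsilon/2$ at these four points. By concavity, $r_g$ is maximized in $[l,u]$ and is at least $V(f)-3\epsilon/2$ there. On that interval,
$$r_g(p)\le2r_g(\bar p)-r_g(2\bar p-p)\le V(f)+5\epsilon/2 .$$
So $\mathrm S(y,L)$ holds. The class contains the zero curve, and Lemma 3(iii) applies.

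*Smooth tail upper bound.* We use a reweighted barycentric spanner, as in Zhu et al. (2022). Let $\epsilon=y/T$, and split $P$ into $\lceil\epsilon^{-1/\beta}\rceil$ equal intervals. On each interval, $r_g-r_f$ is within $C\epsilon$ of a polynomial of degree less than $\beta$.

Put $d(p)=\sqrt{\epsilon+\Delta_f(p)}$ and $\phi(p)=(1,p,\dots,p^{\beta-1})/d(p)$. In each interval, choose $\beta$ points $p_i$ maximizing $|\det(\phi(p_i))|$. By Cramer's rule, every $\phi(p)$ in the interval is a combination of the $\phi(p_i)$ with coefficients in $[-1,1]$.

Let $M$ be the total number of points. Give $p_i$ mass $\rho/(Md(p_i)^2)$, and put the rest on $p_f$. This design lies in $\mathcal W_B(f)$, and
$$r_g(p)-r_f(p)\le C\epsilon+Cd(p)\big(\sqrt{M/\rho}\,\|k\|_w+\sqrt\epsilon\big).$$
Subtract $\Delta_f(p)=d(p)^2-\epsilon$ and maximize over $d(p)$. This gives $\Omega_B(C\epsilon^{-1/\beta}/\rho)\le Cy$.

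*Lower bounds.* For (i), it suffices by Lemma 3(i) to violate $\mathrm S(y,L)$ with $L=\max\{1,C\kappa(y)\}$.

Take $f(p)=(\frac32-p)/2$, for which $\Delta_f(p)=(p-\frac34)^2/2$. The perturbation $k=\theta(p-\frac34)$, with $0\le\theta\le\frac14$, is the uninformative-price construction of Broder and Rusmevichientong (2012). Every $w\in\mathcal W_B(f)$ has $T\|k\|_w^2\le2\theta^2B$, while $V(f+k)-V(f)\ge\theta^2/4$. Taking $\theta\asymp B^{-1/2}$ gives the affine effect bound. Taking $\theta^2=17y/T$ gives the first two tail bounds.

For the smooth effect bound, add to this $f$ a bump at $0.6$ of width $\delta$, height $c\delta^\beta$ and slope of order $\delta^{\beta-1}$. For small $c$, revenue stays concave. Any $w\in\mathcal W_B(f)$ puts mass $O(\rho)$ near $0.6$, so $T\|k\|_w^2\le CB\delta^{2\beta}$. Take $\delta=cB^{-1/(2\beta)}$.

For the last tail bound, let $\epsilon=5y/T$. Take a smooth $f$ whose revenue vanishes on $[\frac12,\frac34]$ and has maximum $\epsilon$. Any $w\in\mathcal W_B(f)$ puts mass at most $\rho/\epsilon$ on that interval. Some subinterval of length $C\epsilon^{1/\beta}$ therefore has mass $O(\rho\epsilon^{1/\beta-1})$. A revenue bump of height $2\epsilon$ there raises $V$ by $\epsilon$ and has $T\|k\|_w^2\le CB\epsilon^{1+1/\beta}$. ∎

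The first two rows have the same tail exponent, up to a logarithm, but different errors. The last two have the same error but different tails.

**Remark.** The demand $bp+\theta^\top x_t$ of Simchi-Levi and Wang (2023a) is affine in price, so the argument for the first row applies after rescaling. A net of their optimal pricing rules has $H=O(d\log T)$, where $d$ is the context dimension. Their empirical regret adds a noise martingale of size $O(\sqrt{TL})$. For $B\ge\sqrt{TH}$, their three rates therefore persist when the intercept and slope drift arbitrarily. The estimand becomes the average slope, and the benchmark becomes the best such rule in hindsight.

## 6. Discussion

CFD establishes statistical limits and is not computationally efficient in general. Budgets below $\sqrt T$ are not covered. The lower bounds use noise comparable to the range of demand, with a law that may depend on the price.

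The tail bounds match only when the exponent dominates $H$ by logarithmic factors. They can therefore be loose for very large benchmarks. Without Assumption 2, the tail for a convex class with no flat curve is in general only bracketed, between the stationary limit and $\Phi_B$.

When the market reacts to past prices, $\bar\psi$ is the average contemporaneous effect along the realized path. Neither it nor the regret describes the path that another policy would have induced.

## 7. Conclusion

For any compact demand class, and under the conditions on budget and benchmark stated above, two static design problems describe what a pricing experiment can achieve under arbitrary drift. A single design attains both limits, with logarithmic losses in the tail and the budget. For convex classes, stationarity improves causal inference by at most a constant factor. It can improve expected regret and the tail exponent by polynomial factors.

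## References

Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

Broder, J. and Rusmevichientong, P. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. *NeurIPS*, 2022.

Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.

Foster, D. P. and Vohra, R. V. Asymptotic calibration. *Biometrika*, 85(2):379–390, 1998.

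Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

Ma, W., Cai, T. T., and Wei, Y. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

Nambiar, M., Simchi-Levi, D., and Wang, H. Dynamic learning and pricing with model misspecification. *Management Science*, 65(11):4980–5000, 2019.

Sahu, S. and Wells, M. T. The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982, 2026.

Simchi-Levi, D. and Wang, C. Pricing experimental design: Causal effect, expected revenue and tail risk. *ICML*, 2023a.

Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023b.

Simchi-Levi, D., Zheng, Z., and Zhu, F. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

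Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.
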